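# A Direct Proof of the Subdifferential Formula for Suprema via Finite Maxima and Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Hantoute and López described the subdifferential of the supremum of an arbitrary family of proper lower semicontinuous convex functions, on a separated locally convex space, through approximate subdifferentials of the data functions and of their finite maxima. We give a short proof of their theorem under the same hypotheses. It uses only the separation theorem and the representation of such functions by affine minorants, and its one essential step is a convex combination of two affine functions. The argument also proves the version with finite weighted sums, and shows that maxima or sums of two functions suffice. The normal cone formulas on which the original proof depends are recovered as corollaries.

## 1 Introduction

Subdifferential calculus for pointwise suprema goes back to the early years of convex analysis; see Valadier [12], Brøndsted [1] and, for a general account, the monograph [4]. When the supremum is continuous at the reference point, its subdifferential is determined by the functions that are almost active there. Without continuity the other functions also contribute, and the problem is to describe how.

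Let $X$ be a separated locally convex space, let $\{f_t,\ t\in T\}$ be a non-empty family of proper lower semicontinuous (lsc) convex functions on $X$, and put $f:=\sup_{t\in T}f_t$. For $x\in\operatorname{dom}f$ and $\varepsilon>0$, write

$$
T_\varepsilon(x):=\{t\in T: f_t(x)\ge f(x)-\varepsilon\},\qquad
A_\varepsilon:=\bigcup_{t\in T_\varepsilon(x)}\partial_\varepsilon f_t(x).
$$

Hantoute, López and Zălinescu [7, Theorem 4] proved that

$$
\partial f(x)=\bigcap_{L\in\mathcal F(x),\ \varepsilon>0}\overline{\operatorname{co}}\big(A_\varepsilon+\mathrm N_{L\cap\operatorname{dom}f}(x)\big), \tag{1}
$$

where $\mathcal F(x)$ consists of the finite-dimensional subspaces containing $x$ (see also [9]). The main theorem of Hantoute and López [6, Theorem 5] removes the normal cones:

$$
\partial f(x)=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\Big(A_\varepsilon+\{0,\varepsilon\}\bigcup_{J\in\mathcal T_\varepsilon(x)}\partial_\varepsilon f_J(x)\Big). \tag{2}
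$$

Here $f_J:=\max_{t\in J}f_t$, and $\mathcal T_\varepsilon(x)$ is the collection of non-empty finite sets $J\subset T$ with $f_J(x)\ge f(x)-\varepsilon$. Its version for sums [6, formula (6)] reads

$$
\partial f(x)=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\Big(A_\varepsilon+\{0,\varepsilon\}\bigcup_{J\in\mathcal T_\varepsilon(x),\ \lambda\in S_J(x,\varepsilon)}\partial_\varepsilon\Big(\sum_{t\in J}\lambda_tf_t\Big)(x)\Big), \tag{3}
$$

where $S_J(x,\varepsilon)$ is the set of $\lambda\in\mathbb R_+^J$ with $\sum_{t\in J}\lambda_t=1$ and $\sum_{t\in J}\lambda_tf_t(x)\ge f(x)-\varepsilon$.

The proof of (2) in [6] combines (1) with a description of the normal cone by finite maxima [6, Theorem 4]. That description requires a reduction to countable subfamilies by finite-dimensional compactness, a formula for approximate subdifferentials of monotone limits, and the Hiriart-Urruty–Phelps sum rule. A calculus of recession cones then gives (2), and a minimax theorem leads to (3). More recently, Caro and Hantoute [2] obtained a related formula with individually weighted data functions, which also allows improper ones. Their proof again builds on (1) and on the description of the normal cone by finite maxima.

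Our aim is to prove (2) and (3) without any of these tools. By separation, it is enough to compare support functions in each direction $u$. If the support function of the union displayed in (2) is infinite at $u$, there is nothing to prove. If it is finite, an elementary estimate on affine minorants gives

$$
f(x+su)\le f(x)+s\,\sigma_{A_\varepsilon}(u)\quad\text{for some }s>0,
$$

which bounds $\langle x^*,u\rangle$ for every $x^*\in\partial f(x)$.

Two of the ideas have precedents. Passing to affine minorants is the primal form of the classical identity $\operatorname{epi}f^*=\overline{\operatorname{co}}\bigcup_t\operatorname{epi}f_t^*$. This identity underlies the short derivation by Pérez-Aros [10] of a formula extending [8, Theorem 2], in which, unlike in (2), the individual approximation parameters may be arbitrarily large. Mixing a non-active function with an active one, with a weight of the order of $\varepsilon$ divided by the gap between them, is used for compact index sets in [6, Lemma 1 and Theorem 2]. Similar weights, together with support functions, appear in [3]. The difference here is that the weight is chosen for each *affine minorant*, and that the resulting estimate is applied directly to $f$ rather than to a normal cone.

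Section 2 fixes the notation and states the two standard facts that we need. Section 3 proves (2) and (3), in Lemma 1 and Theorem 2, and then deduces (1) and two other results of [6]. Section 4 gives a short proof of the formula of [6] for the compact setting.

## 2 Notation and Preliminary Results

The dual $X^*$ of the real separated locally convex space $X$ carries the $w^*$-topology, to which $\operatorname{cl}$ and $\overline{\operatorname{co}}$ refer for subsets of $X^*$. The origin is $\theta$, and $\Gamma_0(X)$ is the class of proper lsc convex functions. As in [6], we put $0(+\infty)=+\infty$. For a non-empty set $E\subset X^*$, we write $\{0,\varepsilon\}E:=\{\theta\}\cup\varepsilon E$ and $\sigma_E(u):=\sup_{v\in E}\langle v,u\rangle$. If $g(x)$ is finite and $\varepsilon\ge0$, then

$$
\partial_\varepsilon g(x):=\{v\in X^*:\langle v,y-x\rangle\le g(y)-g(x)+\varepsilon\ \text{ for all }y\in X\},
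$$

and $\partial g(x):=\partial_0g(x)$. The normal cone to a convex set $C$ at $x\in C$ is $\mathrm N_C(x):=\{v\in X^*:\langle v,y-x\rangle\le0\text{ for all }y\in C\}$.

The proof of the main theorem uses only the following two consequences of the Hahn–Banach theorem (see, e.g., [5, Chapter I]).

**(H1)** Every $g\in\Gamma_0(X)$ is the pointwise supremum of its continuous affine minorants.

**(H2)** For a non-empty set $E\subset X^*$, we have $x^*\in\overline{\operatorname{co}}E$ if and only if $\langle x^*,u\rangle\le\sigma_E(u)$ for all $u\in X$.

Throughout, $\{f_t,\ t\in T\}\subset\Gamma_0(X)$ is non-empty, $f=\sup_{t\in T}f_t$ and $x\in\operatorname{dom}f$. To treat maxima and sums together, let $\mathcal G$ be any one of the following families:

- (a) the maxima $f_J$, with $J\subset T$ non-empty and finite;
- (b) the convex combinations $\sum_{t\in J}\lambda_tf_t$, with $J\subset T$ non-empty and finite;
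- (c) either of the above, restricted to $|J|\le2$.

In each case $\mathcal G$ contains the $f_t$'s, all its members lie below $f$, and

$$
\text{every function }\lambda f_t+(1-\lambda)f_{t'}\quad(t,t'\in T,\ 0<\lambda<1)\ \text{ lies below some }g\in\mathcal G. \tag{4}
$$

We set

$$
B_\varepsilon:=\bigcup\{\partial_\varepsilon g(x): g\in\mathcal G,\ g(x)\ge f(x)-\varepsilon\}.
$$

This is the union displayed in (2) in case (a), and the one displayed in (3) in case (b).

Replacing every $f_t$ by $f_t(x+\cdot)-f(x)$ and the reference point by $\theta$ changes none of the sets $\partial f(x)$, $A_\varepsilon$, $B_\varepsilon$. We may therefore assume, when convenient, that

$$
x=\theta,\qquad f(\theta)=0. \tag{5}
$$

Then any $g:X\to\mathbb R\cup\{+\infty\}$ with $g\le f$ satisfies $g(\theta)\le0$, and the definition of $\partial_\varepsilon$ gives

$$
\langle v,\cdot\rangle-\varepsilon\le g
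\ \Longrightarrow\
\big[\,g(\theta)\ge-\varepsilon\ \text{ and }\ v\in\partial_\varepsilon g(\theta)\,\big]
\ \Longrightarrow\
\langle v,\cdot\rangle-2\varepsilon\le g. \tag{6}
$$

In particular,

$$
A_\varepsilon\subset B_\varepsilon\subset\partial_{2\varepsilon}f(x). \tag{7}
$$

## 3 Non-Compact Framework

In this section the index set $T$ is arbitrary. We begin with the estimate announced in the introduction.

**Lemma 1** *Let $\varepsilon>0$. Then $A_\varepsilon\ne\emptyset$, and for every $u\in X$ with $\sigma_{B_\varepsilon}(u)<+\infty$ there exists $s>0$ such that*

$$
f(x+su)\le f(x)+s\,\sigma_{A_\varepsilon}(u).
$$

*Proof* Assume (5). Let $M$ be the set of pairs $(v,c)\in X^*\times\mathbb R$ such that $\langle v,\cdot\rangle-c\le f_t$ for some $t\in T$. By (H1),

$$
f=\sup_{(v,c)\in M}\big(\langle v,\cdot\rangle-c\big). \tag{8}
$$

Evaluating at $\theta$ gives $\inf_{(v,c)\in M}c=0$. Fix $(v_0,c_0)\in M$ with $c_0\le\varepsilon/2$. By (6), $v_0\in A_\varepsilon$.

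Since $\sigma_{B_\varepsilon}(u)<+\infty$, there is $K>0$ with $\sigma_{B_\varepsilon}(u)\le\langle v_0,u\rangle+K\varepsilon/2$. We claim that

$$
\langle v,u\rangle\le\sigma_{A_\varepsilon}(u)+Kc\quad\text{for all }(v,c)\in M. \tag{9}
$$

If $c\le\varepsilon$, then $v\in A_\varepsilon$ by (6), and (9) holds because $c\ge0$.

If $c>\varepsilon$, put $\lambda:=\varepsilon/(2c)$ and $w:=\lambda v+(1-\lambda)v_0$. Since $\lambda c+(1-\lambda)c_0\le\varepsilon$, property (4) provides $g\in\mathcal G$ with

$$
\langle w,\cdot\rangle-\varepsilon\le\lambda\big(\langle v,\cdot\rangle-c\big)+(1-\lambda)\big(\langle v_0,\cdot\rangle-c_0\big)\le g.
$$

Hence $w\in B_\varepsilon$ by (6), and so

$$
\lambda\langle v-v_0,u\rangle=\langle w-v_0,u\rangle\le K\varepsilon/2=\lambda Kc.
$$

Dividing by $\lambda$ and using $v_0\in A_\varepsilon$, we obtain (9).

Finally, (8) and (9) give $f(u/K)\le\sigma_{A_\varepsilon}(u)/K$, so we may take $s=1/K$. ∎

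The main theorem now follows by separation.

**Theorem 2** *Let $\{f_t,\ t\in T\}\subset\Gamma_0(X)$ be any non-empty family, $f=\sup_{t\in T}f_t$ and $x\in\operatorname{dom}f$. For each of the choices (a)–(c) of $\mathcal G$,*

$$
\partial f(x)=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\big(A_\varepsilon+\{0,\varepsilon\}B_\varepsilon\big).
$$

*That is, (2) and (3) hold, and they remain true if only sets $J$ with at most two elements are used.*

*Proof* Assume (5). The set $E_\varepsilon:=A_\varepsilon+\{0,\varepsilon\}B_\varepsilon$ is non-empty, and

$$
\sigma_{E_\varepsilon}=\sigma_{A_\varepsilon}+\varepsilon\max\{0,\sigma_{B_\varepsilon}\}. \tag{10}
$$

Let $x^*\in\partial f(\theta)$, $\varepsilon>0$ and $u\in X$. If $\sigma_{B_\varepsilon}(u)=+\infty$, then $\sigma_{E_\varepsilon}(u)=+\infty$. Otherwise, Lemma 1 gives $s>0$ with

$$
\langle x^*,u\rangle\le f(su)/s\le\sigma_{A_\varepsilon}(u)\le\sigma_{E_\varepsilon}(u).
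$$

Thus $x^*\in\overline{\operatorname{co}}E_\varepsilon$ by (H2).

Conversely, let $x^*\in\overline{\operatorname{co}}E_\varepsilon$ for all $\varepsilon>0$. For $y\in\operatorname{dom}f$, relations (7) and (10) give

$$
\langle x^*,y\rangle\le\sigma_{E_\varepsilon}(y)\le f(y)+2\varepsilon+\varepsilon\max\{0,f(y)+2\varepsilon\}.
$$

Letting $\varepsilon\downarrow0$ yields $\langle x^*,y\rangle\le f(y)$. Hence $x^*\in\partial f(\theta)$. ∎

This completes the proof of [6, Theorem 5]; nothing below is needed for it. The next example shows that the bound $|J|\le2$ cannot be lowered.

*Example 1* On $X=\mathbb R$, take $f_0=0$ and $f_n(y)=ny-1$ for integers $n\ge1$. Then $f$ is the indicator function of $]-\infty,0]$, so $\partial f(0)=[0,+\infty[$. At $x=0$ and for $0<\varepsilon<1$, we have $T_\varepsilon(0)=\{0\}$ and $A_\varepsilon=\{0\}$. With singletons $J$ only, the right-hand side of (2) would be $\{0\}$. Pairs recover the half-line, since $\partial_\varepsilon\max\{f_0,f_n\}(0)=[0,n\varepsilon]$.

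When all finite sets $J$ are allowed, the convex hull can be dropped. This is [6, Corollary 6].

**Corollary 3** *For the choices (a) and (b) of $\mathcal G$, we have $\partial f(x)=\bigcap_{\varepsilon>0}\operatorname{cl}B_\varepsilon$.*

*Proof* Assume (5), and let

$$
D_\varepsilon:=\{v\in X^*:\langle v,\cdot\rangle-\varepsilon\le g\text{ for some }g\in\mathcal G\}.
$$

This set is convex, because in cases (a) and (b) a convex combination of two members of $\mathcal G$ lies below a member of $\mathcal G$. By (6), $B_{\varepsilon/2}\subset D_\varepsilon\subset B_\varepsilon$. Lemma 1 and (7) show that every $x^*\in\partial f(\theta)$ satisfies $\langle x^*,\cdot\rangle\le\sigma_{B_{\varepsilon/2}}$. Hence, by (H2) and (7),

$$
\partial f(\theta)\subset\overline{\operatorname{co}}B_{\varepsilon/2}\subset\operatorname{cl}D_\varepsilon\subset\operatorname{cl}B_\varepsilon\subset\partial_{2\varepsilon}f(\theta).
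$$

It remains to intersect over $\varepsilon>0$. ∎

We next recover the two results from which (2) was originally derived. We use the standard fact that, for non-empty $E\subset X^*$, the recession cone $[\overline{\operatorname{co}}E]_\infty$ is the negative dual cone of $\operatorname{dom}\sigma_E$.

**Corollary 4** *For every $\varepsilon>0$ and each choice of $\mathcal G$,*

$$
\operatorname{dom}\sigma_{B_\varepsilon}=\mathbb R_+(\operatorname{dom}f-x)
\qquad\text{and}\qquad
\mathrm N_{\operatorname{dom}f}(x)=[\overline{\operatorname{co}}B_\varepsilon]_\infty.
$$

*Proof* In the first equality, "$\subset$" follows from Lemma 1, since $\sigma_{A_\varepsilon}\le\sigma_{B_\varepsilon}$, and "$\supset$" follows from (7). Taking negative dual cones gives the second equality. ∎

*Remark 1* Theorem 4 of [6] uses the union of the sets $\partial_\varepsilon f_J(x)$ over all non-empty finite $J$. In case (a), that union contains $B_\varepsilon$. If $\inf_Jf_J(x)>-\infty$, it is also contained in $B_\delta$ for large $\delta$. Both assertions of that theorem therefore follow from Corollary 4.

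**Corollary 5** *Under the hypotheses of Theorem 2, formula (1) holds.*

*Proof* Fix $x^*\in\partial f(x)$, $\varepsilon>0$ and $L\in\mathcal F(x)$, and consider the finite-dimensional convex cone $C:=\mathbb R_+((L\cap\operatorname{dom}f)-x)$. By the bipolar theorem, the support function of $\mathrm N_{L\cap\operatorname{dom}f}(x)$ is $0$ on $\operatorname{cl}C$ and $+\infty$ elsewhere. In view of (H2), the inclusion "$\subset$" reduces to the inequality $\langle x^*,\cdot\rangle\le\sigma_{A_\varepsilon}$ on $\operatorname{cl}C$.

By (7) and Lemma 1, $\langle x^*,\cdot\rangle\le\sigma_{A_\varepsilon}<+\infty$ on $C$. Choose $u_0$ in the relative interior of $C$. For $u\in\operatorname{cl}C$ and $\delta>0$ we have $u+\delta u_0\in C$ [11, Theorems 6.1 and 6.2], so

$$
\langle x^*,u+\delta u_0\rangle\le\sigma_{A_\varepsilon}(u)+\delta\,\sigma_{A_\varepsilon}(u_0).
$$

Letting $\delta\downarrow0$ gives the required inequality.

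Conversely, let $x^*$ belong to the right-hand side of (1), and let $y\in\operatorname{dom}f$. Choosing $L\in\mathcal F(x)$ with $y\in L$ and using (7), we get

$$
\langle x^*,y-x\rangle\le\sigma_{A_\varepsilon}(y-x)\le f(y)-f(x)+2\varepsilon\quad\text{for all }\varepsilon>0.
$$

Hence $x^*\in\partial f(x)$. ∎

## 4 The Compact Setting

We now assume that

$$
T\text{ is compact, and }t\mapsto f_t(z)\text{ is upper semicontinuous for every }z\in X. \tag{11}
$$

The active set $T(x):=\{t\in T:f_t(x)=f(x)\}$ is then non-empty. The following result is [6, Theorem 2]. We prove it by a classical covering argument (compare [3, Lemma 5]), again without normal cones.

**Theorem 6** *In addition to the hypotheses of Theorem 2, assume (11) and fix $t_0\in T(x)$. For $\varepsilon>0$, let $g_{t,\varepsilon}:=f_t$ if $t\in T(x)$, and otherwise let*

$$
g_{t,\varepsilon}:=\rho_{t,\varepsilon}f_t+(1-\rho_{t,\varepsilon})f_{t_0},\qquad
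\rho_{t,\varepsilon}:=\frac{\varepsilon}{2f(x)-2f_t(x)+\varepsilon}.
$$

*Then*

$$
\partial f(x)=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\Big(\bigcup_{t\in T}\partial_\varepsilon g_{t,\varepsilon}(x)\Big).
$$

*Proof* Assume (5), and denote the union by $C_\varepsilon$. We have $g_{t,\varepsilon}\in\Gamma_0(X)$, $g_{t,\varepsilon}\le f$ and $g_{t,\varepsilon}(\theta)\ge-\varepsilon/2$. Thus $C_\varepsilon$ is non-empty by (H1), and $C_\varepsilon\subset\partial_{2\varepsilon}f(\theta)$ by (6). This proves "$\supset$".

For "$\subset$", fix $x^*\in\partial f(\theta)$ and $\varepsilon>0$. By (H2), it suffices to show that $\langle x^*,u\rangle\le a$ whenever $u\in X$ and $a\in\mathbb R$ satisfy $\sigma_{C_\varepsilon}(u)<a$. The sets

$$
U_s:=\{t\in T:f_t(su)<sa\},\qquad s>0,
$$

are open by (11). They increase as $s$ decreases, because each $f_t$ is convex with $f_t(\theta)\le0$.

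These sets also cover $T$. Indeed, for $t\in T$, Lemma 1 applied to the one-element family $\{g_{t,\varepsilon}\}$ gives $r>0$ with $g_{t,\varepsilon}(ru)<ra$. If $t\in T(x)$, this says that $t\in U_r$. If $t\notin T(x)$, it shows that $f_t(ru)<+\infty$. Convexity then gives $\limsup_{s\downarrow0}f_t(su)\le f_t(\theta)<0$, so that $t\in U_s$ for small $s$.

By compactness, $T=U_s$ for some $s>0$. Consequently, $s\langle x^*,u\rangle\le f(su)\le sa$. ∎

## 5 Concluding Remarks

For arbitrary families in $\Gamma_0(X)$, formulas (2) and (3) reduce to the single inequality (9). An affine minorant which is within $\varepsilon$ of $f$ at $x$ has its slope in $A_\varepsilon$. Any other minorant, after mixing with one fixed almost active minorant, has its slope in $B_\varepsilon$. This is why two functions at a time are enough.

The proof also explains the factor $\{0,\varepsilon\}$. For the inclusion of $\partial f(x)$ in the right-hand side, all that matters about $\sigma_{B_\varepsilon}$ is where it is finite, and this is unaffected by scaling. The element $0$ ensures that the second term in (10) is non-negative, and the element $\varepsilon$ makes that term vanish in the limit on $\operatorname{dom}f-x$.
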